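# Risk-Sensitive Coverage on Directed Graphs with Revisits: Bi-Criteria Guarantees Below the Set Cover Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— A team of robots crosses a directed graph in which every traversal may be fatal. Each site must be reached with a prescribed probability, and each robot must survive with probability $p_s$. The known greedy algorithm for minimizing the team size has a guarantee of order $1/p_s$ times a solution-dependent logarithm. We give bi-criteria guarantees that avoid both factors. Routes may revisit nodes, and our team, which meets every constraint exactly, is compared with the best team of robots that bear a small extra risk at launch. Fix the relative size of this risk, and suppose that $p_s\geq 1/2$ or that all positive visit thresholds are at least $1/2$. On every directed graph with $V$ nodes, our randomized polynomial-time algorithm is then within a constant factor when the sites share one threshold, and within $O(\log\log\log V)$ when their thresholds differ. The main tool is a rounding theorem for asymmetric routing: a fractional family of rooted tours that covers each site $j$ at least $r_j$ times, for arbitrary integers $r_j$, can be made integral at $O(\log\log\log V)$ times its cost.**

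## I. Introduction

Suppose that aerial robots must search a set of sites during a storm. Flying into the wind is more dangerous than flying with it, so risk depends on direction. Sites also differ in how many robots they need: one may suffice for a sheltered site, while a remote or important site needs many. The operator wants the smallest team that does the job.

Jorgensen, Chen, Milam and Pavone [1] formalized this task as the *Risk-Sensitive Coverage* (RSC) problem. They treated it as submodular set cover [2] and proved the ratio $\frac{\lambda}{p_s}(1+\log(\lambda\Delta_K/p_s))$ for a greedy algorithm. Here $\lambda$ is the factor of an orienteering oracle, and $\Delta_K$ compares the gains of the first and last routes. This leaves open whether routing under risk is really as difficult as set cover.

We show that, after a small perturbation of the risks, it is much easier. The core task is to put each site $j$ on $r_j$ *different* routes. Random sampling from a linear program serves most sites. In a directed graph, however, repairing the few remaining sites can cost as much as the whole solution, and this can happen again for every magnitude of $r_j$. Our main idea is to let the repairs for many magnitudes share one circulation.

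*Related work:* The only published guarantee for RSC that we know of is that of [1]. The maximization version is studied in [3], which suggests allowing revisits. Zhao and Xiao [4] recently gave a constant-factor algorithm for directed orienteering. With revisits this makes $\lambda$ constant, but the other two factors remain.

Covering each site once is the asymmetric traveling salesman problem (ATSP), which has constant-factor algorithms [5], [6]. So does covering each site once by nearly shortest paths, in both undirected [7] and directed [8] graphs. Zhao and Xiao [4] also distribute visits among distinct tours, but they first raise every demand to at least the number of sites $n$. For arbitrary demands, independent rounding loses $O(\log n)$. One can instead treat each power of two separately, as is common in persistent monitoring [9]. Together with independent rounding of the large demands, this gives $O(\log\log n)$, the best bound we can derive from earlier work.

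We borrow several ideas. Regret distances, the splitting of routes by regret, and the use of representative sites on an acyclic flow come from [7], [10]. Detours from sites that many tours already visit appear in [4]. Repeated sampling with shrinking residual cost [11] and the assignment of visits to dyadic classes [12] come from undirected inventory routing. Our decomposition of an interval is the one used in binary indexed trees [13].

*Statement of contributions.* First, we prove that fractional multicovers by rooted tours in a directed metric can be rounded with loss $O(\log\log\log n)$ (Theorem 3). Second, we obtain for directed RSC with revisits the bi-criteria factor

$$O\Big(\frac{\nu}{\epsilon}\,\min\{1+\log\kappa,\ \log\log\log V\}\Big)$$

(Theorem 4). Here $\epsilon$ is the relative size of the perturbation, and $\kappa$ is the largest ratio between the logarithms of two permitted miss probabilities. The factor $\nu$ is at most $1+\ln(1/p_s)$ in general, and at most 2 if all positive visit thresholds are at least $1/2$. With a common threshold such as 0.95, the guarantee therefore depends on $\epsilon$ alone.

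Our bounds require either a perturbed benchmark or a slightly relaxed survival constraint, whereas the bound of [1] does not. We do not obtain a constant for arbitrary thresholds.

*Organization.* Section II collects the results we use. Section III defines the two problems and gives an example. Section IV develops the algorithm and its guarantees, and Section V concludes.

## II. Background

We write $\log$ for the base-two logarithm. The size parameters $V$ and $n$ are taken to be at least 16.

### A. Directed metrics and circulations

A *directed metric* is a nonnegative cost $c$ on ordered pairs that satisfies the triangle inequality. Skipping a vertex of a walk, called *shortcutting*, never increases its cost. A *circulation* is a nonnegative arc vector with equal inflow and outflow at each vertex. We use two standard algorithmic facts [14].

**(F1)** If a circulation satisfies integer lower and upper bounds on its arcs and vertex inflows, then so does an integer circulation of no greater cost.

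**(F2)** With integer capacities and integer arc prices, there are an integer minimum-price circulation and an integer potential $\pi$ with the following property. For each arc $e=(u,j)$, the quantity $\mathrm{price}(e)+\pi(j)-\pi(u)$ is nonnegative if $e$ is below capacity, and nonpositive if $e$ carries flow.

### B. Routing oracles

**Theorem 1 (ATSP [5], [6]):** Let $x$ be a circulation in a digraph with nonnegative costs, such that at least one unit enters every nonempty proper vertex set. A closed walk through all vertices, of cost at most $23\,c(x)$, can be found in polynomial time.

**Theorem 2 (Directed orienteering [4]):** There are an absolute constant $\lambda$ and a polynomial-time algorithm for the following task. Given a digraph with nonnegative lengths and vertex prizes, two endpoints and a feasible budget, find a walk between the endpoints that respects the budget and collects at least $1/\lambda$ of the optimal prize.

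### C. Concentration

If $Y$ is a sum of independent $[0,1]$ variables with mean $\mu$, the Chernoff bound gives

$$\mathbb P\{Y<\mu/2\}\leq e^{-\mu/8}.\tag{1}$$

## III. Problem Statement

### A. The RSC problem with revisits

We are given a directed graph with $V$ nodes, a start node $v_s$ and a terminal node $v_t$. Each traversal of edge $e$ is survived with probability $\omega(e)>0$, independently of all other traversals. A *route* is a walk from $v_s$ to $v_t$. Revisits are needed for any approximation, since it is NP-complete to decide whether a simple directed $v_s$–$v_t$ path passes through a given node [15].

The *sites* are the nodes $j\neq v_s$ with a positive visit threshold $p_j<1$, and we assume there is at least one. A team of routes is feasible if every robot survives with probability at least $p_s\in(0,1)$, and every site $j$ is reached with probability at least $p_j$.

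Call $-\ln\omega(e)$ the *risk* of $e$. Let $d(u,j)$ be the least total risk of a walk from $u$ to $j$, and put

$$d_j=d(v_s,j),\qquad B=-\ln p_s,\qquad b_j=-\ln(1-p_j),\qquad \psi(t)=-\ln(1-e^{-t}).$$

Let $t_k(j)$ be the risk accumulated on route $k$ up to its first visit to $j$, or $\infty$ if there is none. A team is feasible exactly when each route has risk at most $B$ and

$$\sum_k\psi(t_k(j))\geq b_j\quad\text{for every site }j.\tag{2}$$

Fix $\epsilon\in(0,1]$ and set $\delta=\epsilon\min\{1,B\}$. Let $K_0^*$ be the optimal team size. Let $K_\delta^*$ be the optimal size when each robot also bears risk $\delta$ at launch, so that the budget becomes $B-\delta$ and each $t_k(j)$ in (2) increases by $\delta$. We consider two benchmarks.

- **Case (a):** $K^*=K_\delta^*$, assumed finite.
- **Case (b):** $K^*=K_0^*$, assumed finite, and $d_j\geq\delta$ for all sites.

The parameters in our guarantee are

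$$\nu=\min\Big\{1+B,\ \frac1{\min_jp_j}\Big\},\qquad \kappa=\frac{\max_jb_j}{\min_jb_j}.$$

### B. The directed multicover problem

We are given a directed metric $c$ on a root $s$ and at most $n$ sites, with integer *demands* $r_j\geq1$. A *tour* is a closed walk through $s$. We may shortcut it so that it visits each site at most once.

A *fractional cover* is a list of tours $P$ with weights $x_P\geq0$ such that $\sum_{P\ni j}x_P\geq r_j$ for every site. Its cost is $c(x)=\sum_Px_Pc(P)$. An *integral cover* has integer weights, and copies of a tour count as different tours.

The *descent* of $x$ is the least $\tau\geq1$ such that $r_u\leq\tau r_j$ whenever $u$ precedes $j$ on a listed tour.

### C. Example

Start with one edge from $s$ to a sink. For $k=1,\dots,q$, replace every edge by two parallel paths of two edges, and give the new nodes demand $2^{q-k}$. Forward travel is free, and returning to $s$ costs 1.

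Each string in $\{0,1\}^q$ defines a tour whose $k$th bit selects the side at all choices created in step $k$. These $2^q$ tours meet all demands. The nodes of step $k$ alone already require cost $2^q$, because $2^k$ of them are pairwise unreachable by forward travel. Serving each demand value separately thus loses a factor $q$.

## IV. Algorithm

Section IV-A reduces RSC to directed multicover. Section IV-B treats two tractable cases, and Sections IV-C to IV-E treat the remaining demands. We assemble the guarantees in Section IV-F and discuss complexity and a variant in Sections IV-G and IV-H.

### A. Reduction to directed multicover

The function $\psi$ is decreasing and satisfies

$$\psi(t+y)\leq e^{-y}\psi(t)\quad(y\geq0),\qquad\qquad\psi(t)\leq e^2\psi(t+\delta)\quad(t\geq\delta).\tag{3}$$

The first inequality follows from $\psi(t)=\sum_{k\geq1}e^{-kt}/k$. For the second, $\psi(t)\geq e^{-t}$ gives $-(\ln\psi)'(t)\leq1/(1-e^{-t})\leq1+1/t$. Integrate this over $[t,t+\delta]$.

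The *regret* of a pair is $\mathrm{reg}(u,j)=d_u+d(u,j)-d_j$. It is nonnegative and satisfies the triangle inequality. A sequence of distinct sites is *prompt* if the regrets of its consecutive pairs sum to at most $\delta$. A robot that leaves $v_s$ and follows a prompt sequence along safest paths reaches each listed site $j$ with risk at most $d_j+\delta$.

Put $a_j=b_j/\psi(d_j+\delta)$ and choose an integer $r_j\in[a_j,a_j+2]$. Any $r_j$ prompt sequences through $j$ satisfy (2) for that site. Consider the linear program over prompt sequences $P$:

$$\mathrm{LP}=\min\Big\{\sum_Px_P:\ \sum_{P\ni j}x_P\geq r_j\ \text{ for all }j,\quad x\geq0\Big\}.$$

**Lemma 1 (Lower bound):** In both cases (a) and (b), $\mathrm{LP}\leq20\nu K^*/\epsilon$.

*Proof:* Take an optimal benchmark team, and call $t_k(j)-d_j$ the *delay* of $j$ on route $k$. If the route first visits $u$ before $j$, the delay of $j$ exceeds that of $u$ by at least $\mathrm{reg}(u,j)$. Hence, for each integer $m\geq0$, the sites with delay in $[m\delta,(m+1)\delta)$ form a prompt sequence. Each route gives at most $1+B/\delta$ nonempty sequences.

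Give sequence $m$ weight $e^{-m\delta}$. The weight per route is at most $\min\{1+B/\delta,\,1+1/\delta\}\leq2/\epsilon$. Site $j$ is covered to an extent

$$y_j\geq\sum_ke^{-(t_k(j)-d_j)}.$$

By (3), we have $b_j\leq\psi(d_j+\delta)y_j$ in case (a), and $b_j\leq\psi(d_j)y_j\leq e^2\psi(d_j+\delta)y_j$ in case (b). So $a_j\leq e^2y_j$. The union bound gives $y_j\geq p_j$. Therefore $r_j\leq10y_j/p_j$, and scaling yields $\mathrm{LP}\leq20K^*/(\epsilon\min_jp_j)$.

Alternatively, give every sequence weight 1. The weight per route is at most $2(1+B)/\epsilon$. Site $j$ is covered at least $\max\{1,y_j\}\geq r_j/10$ times. This yields $\mathrm{LP}\leq20(1+B)K^*/\epsilon$. ∎

**Lemma 2 (Reduction):** In polynomial time we can construct a multicover instance with demands $r_j$, and a fractional cover with cost at most $4\lambda\delta\,\mathrm{LP}$ and descent at most $10\kappa$. Any integral cover of cost $C$ gives at most $C/\delta$ prompt sequences that contain each site $j$ at least $r_j$ times.

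*Proof:* We solve the program by approximate separation, as in [7]. For $U=1,2,4,\dots$, run the ellipsoid method on

$$y\geq0,\qquad\sum_jr_jy_j\geq U,\qquad\sum_{j\in P}y_j\leq1\ \text{ for all prompt }P.$$

To look for a violated constraint, apply Theorem 2 with prizes $y$, start $v_s$, each endpoint $j$, and budget $d_j+\delta$. The sites of each returned walk, in order of first visit, form a prompt sequence.

If no violation is found at some point $y$, then $y/\lambda$ is dual feasible, so $\mathrm{LP}\geq U/\lambda$. Otherwise polynomially many sequences certify infeasibility, and the primal restricted to them has value below $U$. Since $\mathrm{LP}\geq1$, the first such $U$ gives a solution $x$ of value at most $2\lambda\,\mathrm{LP}$.

Define a directed metric by

$$c(s,j)=0,\qquad c(j,s)=\delta,\qquad c(u,j)=\min\{\delta,\mathrm{reg}(u,j)\}.$$

A prompt sequence becomes a tour of cost at most $2\delta$, which proves the cost bound.

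If $u$ precedes $j$ in a prompt sequence, then $d_u\leq d_j+\delta$. By (3),

$$\psi(d_j+\delta)\leq e^2\psi(d_j+2\delta)\leq e^2\psi(d_u+\delta).$$

Thus $r_u\leq a_u+2\leq e^2\kappa a_j+2\leq10\kappa r_j$.

Finally, take a tour $P$ that contains a site. Group its sites by the integer part of their cost along $P$ from $s$, divided by $\delta$. The last arc costs $\delta$, so there are at most $c(P)/\delta$ groups. The arcs within a group cost less than $\delta$ in total. None of them was truncated, so the group is prompt. ∎

### B. Large demands and monotone demands

We now turn to rounding. Round each demand down to a power of two, and call $\mathrm{cl}(j)=\log r_j$ the *class* of $j$. It suffices to put each site on $\Omega(r_j)$ tours, since we can then copy the solution a constant number of times. We can also treat any subset of the sites separately, by shortcutting the others.

Let $M=2^L$ be the least power of two with $M\geq16\ln n$. Then $L\geq 6$ and $L=O(\log\log n)$.

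**Lemma 3 (Large demands):** If all demands are at least $M$, we can find in expected polynomial time tours of total cost at most $2c(x)$ that contain each site $j$ at least $r_j/2$ times.

*Proof:* Round each $x_P$ independently to a neighboring integer, preserving its mean. By (1), a given site fails with probability at most $n^{-2}$. The cost bound fails with probability at most $1/2$. Repeat until nothing fails. ∎

**Lemma 4 (Monotone demands):** If all demands are at most $M$ and never decrease along a listed tour, we can find an integral cover of cost at most $23\,c(x)$ in polynomial time.

*Proof:* Build a digraph with vertex $s$ and a vertex $(j,w)$ for each site $j$ and each binary string $w$ of length $\mathrm{cl}(j)$. Join $s$ to all other vertices in both directions. Add an arc from $(u,w)$ to $(j,w')$ whenever $u\neq j$ and $w$ is a prefix of $w'$, possibly equal to it. Arcs inherit their costs from $c$.

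For each listed tour $P$ and each string of length $L$, lift $P$ by labeling its sites with the corresponding prefixes of that string. The lift is a cycle in the new digraph because classes do not decrease. Give it weight $x_P/M$. Each vertex $(j,w)$ lies on cycles through $s$ of total weight at least $r_j2^{-\mathrm{cl}(j)}=1$, so Theorem 1 applies.

Cut the resulting closed walk at its visits to $s$. The strings along one piece form a chain of prefixes, so a piece cannot contain two different copies of a site. The $r_j$ copies of $j$ therefore occupy at least $r_j$ pieces. Dropping the labels gives the cover. ∎

### C. Sampling and separating the repairs

In Sections IV-C to IV-E, assume that $6L\leq r_j<M$ for all sites.

Cap each weight $x_P$ at $M$, which preserves coverage. Apply Lemma 3 to $2Mx$, with demands $2Mr_j$. This gives a multiset $\mathcal Q$ of polynomially many tours, of which at least $Mr_j$ contain $j$. Put

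$$X=c(\mathcal Q)/M\leq4c(x).$$

Form a sample $\mathcal S$ by taking each member of $\mathcal Q$ independently with probability $16/M$, and add $8M$ empty tours at $s$. Then $\mathbb E[c(\mathcal S)]=16X$.

A site is an *anchor* if it lies on at least $8r_j$ tours of $\mathcal S$, and a *straggler* otherwise. The root counts as an anchor of infinite class. By (1), each site is a straggler with probability at most $e^{-2r_j}\leq e^{-12L}$.

Let $j$ be a straggler on a tour $P\in\mathcal Q$. Its *approach* is the part of $P$ leading to $j$ from the last preceding anchor of class at least $\mathrm{cl}(j)$. Mark the arcs of all approaches. Let $H$ be the total cost of the marked arcs, summed over $\mathcal Q$.

A *run* is a maximal sequence of consecutive marked arcs on one tour. Its *rank* is the largest class of a straggler on it. Every visit to a straggler belongs to exactly one run.

**Lemma 5 (Runs):** Every run starts at an anchor whose class is at least the rank of the run. Moreover, $\mathbb E[MH]\leq X$.

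*Proof:* Take a straggler of largest class on the run, and let $a$ be the start of its approach. Suppose that $a$ is not the first vertex of the run. Then the arc entering $a$ lies on the approach of a later straggler $u$ of the run. But $\mathrm{cl}(a)\geq\mathrm{cl}(u)$, so that approach cannot begin before $a$. This contradiction proves the first claim.

Suppose that an arc lies on the approach of a straggler of class $i$. Then the first site of class at least $i$ at or after the end of that arc is a straggler. This site is determined by the arc and $i$, independently of the sample. There are at most $L$ classes, so the arc is marked with probability at most $Le^{-12L}\leq M^{-2}$. Hence $\mathbb E[H]\leq M^{-2}c(\mathcal Q)=X/M$. ∎

Flow rounding will recombine runs where they meet. This could connect a straggler to an anchor with too few tours. We prevent it by distributing the visits over $T=\lceil\log L\rceil+1$ *levels*. Note that $T\leq L$.

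For $\sigma=0,\dots,T-1$, put

$$g_\sigma(j)=2^\sigma\big\lceil\mathrm{cl}(j)/2^\sigma\big\rceil.$$

A visit to straggler $j$ on a run of rank $t$ is *kept at level $\sigma$* if

$$g_\sigma(j)\leq t<g_\sigma(j)+2^\sigma.$$

Shortcut each tour of $\mathcal Q$ to the root, the first vertices of its runs, and its visits kept at level $\sigma$. Let $G_\sigma$ be the multigraph union of these tours. It has equal indegree and outdegree at every vertex, and costs at most $MX$.

Let $m_\sigma(j)$ be the number of kept visits to $j$, capped at $Mr_j$. A *zone* is a weakly connected component of the subgraph of $G_\sigma$ induced by the stragglers.

**Lemma 6 (Levels):** Every straggler satisfies $\sum_\sigma m_\sigma(j)\geq Mr_j$. In each $G_\sigma$:

1. An anchor with an arc into a zone has class at least that of every straggler in the zone.
2. Every set of stragglers containing $j$ is entered by at least $m_\sigma(j)$ arcs.
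3. The arcs between stragglers cost at most $H$ in total.

*Proof:* Consider a visit to $j$ on a run of rank $t$. We have $g_0(j)\leq t<2^{T-1}$ and $g_{\sigma+1}(j)\leq g_\sigma(j)+2^\sigma$. So the visit is kept at the largest level with $g_\sigma(j)\leq t$. This proves the first assertion, which capping does not affect.

All stragglers kept on a run of rank $t$ have $g_\sigma=2^\sigma\lfloor t/2^\sigma\rfloor$. Different runs on a tour are separated by retained anchors. Thus $g_\sigma$ is constant on each zone, and its value is at least every class in the zone. By Lemma 5, an anchor with an arc into the zone has class at least that value. This proves (1).

For (2), at least $m_\sigma(j)$ of the shortcut tours contain both $s$ and $j$. For (3), the arcs between stragglers are shortcuts of arc-disjoint marked subpaths. ∎

### D. Making the repair flow acyclic

Rounding $G_\sigma$ directly could create cycles of stragglers that touch no sampled tour. Deleting such cycles could disconnect other stragglers. The next lemma groups them into clusters and finds enough flow through one representative of each.

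**Lemma 7 (Repair flow):** Fix a level and write $m=m_\sigma$. In polynomial time we can find a set of stragglers called *leaders*, a power of two $k_h\leq r_h$ and a closed walk $C_h$ through each leader $h$, and a circulation $f$, such that:

1. Every straggler $j$ with $m(j)\geq3M$ lies on some $C_h$ with $k_h\geq m(j)/(6M)$.
2. The inflow of $f$ at $h$ is $k_h$.
3. Every cycle through $h$ in the support of $f$ contains a vertex lying on at least $8k_h$ tours of $\mathcal S$.
4. $\sum_hk_hc(C_h)\leq2MH$ and $c(f)\leq X+2MH$.

*Proof:* **Clusters.** Replace each arc of $G_\sigma$ between stragglers by two parallel arcs of capacity 1, with prices $-1$ and $0$. Apply (F2) to these arcs. Let $z_e\in\{0,1,2\}$ be the total flow on the two copies of $e=(u,j)$, and put $\Delta_e=\pi(j)-\pi(u)$. An optimal circulation uses the cheaper copy first, so

$$z_e=0\Rightarrow\Delta_e\geq1,\qquad z_e=1\Rightarrow\Delta_e\in\{0,1\},\qquad z_e=2\Rightarrow\Delta_e\leq0.\tag{4}$$

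Set $z_e=0$ on arcs incident to anchors. Condition (4) is not asserted for those arcs.

The *clusters* are the weakly connected components of the support of $z$, with untouched stragglers as singletons. Each cluster lies in one zone. Since $z$ is an integer circulation, each cluster has an Euler tour. These Euler tours cost at most $2H$ in total, by Lemma 6(3).

In each cluster choose a vertex $h$ maximizing $m$. If $m(h)\geq3M$, make $h$ a leader. Let $C_h$ be the Euler tour of its cluster, and let $k_h$ be the largest power of two not exceeding $m(h)/(3M)$. Then $k_h\leq r_h<M$. This gives claim 1 and the first bound in claim 4.

**Flow through a cluster.** Let $G'$ contain $2-z_e$ copies of every arc $e$ of $G_\sigma$. It also has equal indegree and outdegree everywhere. For a leader $h$ with cluster $Z$, put

$$S_h=\{u\in Z:\pi(u)=\pi(h)\},\qquad Z^+=\{u\in Z:\pi(u)>\pi(h)\}.$$

We claim that at least $2Mk_h$ arcs of $G'$ enter $S_h$.

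Among the arcs of $G_\sigma$ entering $S_h$, let $\alpha$ have $z_e\leq1$ and let $\beta$ have $z_e=2$. By Lemma 6(2), $\alpha+\beta\geq m(h)$. The first kind supply at least $\alpha$ arcs of $G'$ entering $S_h$.

By (4), arcs of the second kind start in $Z^+$. So at least $2\beta$ units of $z$ leave $Z^+$, and as many enter it. An arc carrying $z$ into $Z^+$ starts in $Z$ and strictly increases $\pi$. By (4), it has $z_e=1$ and $\Delta_e=1$, so it starts in $S_h$. Hence at least $2\beta$ arcs of $G'$ leave $S_h$.

Equally many arcs of $G'$ enter and leave $S_h$. Their number is therefore at least

$$\max\{\alpha,2\beta\}\geq\tfrac23m(h)\geq2Mk_h,$$

which proves the claim.

**The circulation.** By (4), an arc of $G'$ between stragglers never decreases $\pi$. If it keeps $\pi$ constant, it stays within one cluster.

Decompose $G'$ into simple cycles. A cycle without anchors has constant potential and stays within one cluster, so none of its arcs enters any $S_h$ from outside. Discard these cycles. Cut the others at their anchors, and call the pieces *legs*.

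On a leg, the stragglers of any one potential are consecutive and belong to one cluster. Thus a leg enters each $S_h$ at most once, and it meets these sets in strictly increasing order of potential.

For each leader $h$, select $2Mk_h$ legs that meet $S_h$. On each, insert a detour from a vertex of $S_h$ to $h$ and back, at cost at most $c(C_h)$. Then shortcut all straggler visits except the inserted visits to leaders. Give each leg weight $1/(2M)$, and let $f$ be their sum. This is a circulation satisfying claim 2, and

$$c(f)\leq\frac{2c(G_\sigma)}{2M}+\sum_hk_hc(C_h)\leq X+2MH.$$

An arc of $f$ between leaders stays within one zone and strictly increases $\pi$. Following a cycle backward from $h$ therefore reaches an anchor that has an arc of $G_\sigma$ into the zone of $h$. By Lemma 6(1), this anchor has class at least $\mathrm{cl}(h)$. It lies on at least $8r_h\geq8k_h$ tours of $\mathcal S$, which proves claim 3. ∎

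### E. Assigning repairs to different tours

The $k_h$ units of flow through a leader must now be carried by many different tours.

**Lemma 8 (Assignment):** Let $f$ be a circulation with inflow at least $k_h$ at each leader $h$, satisfying claim 3 of Lemma 7. In expected polynomial time we can splice cycles of expected total cost at most $2c(f)$ into the tours of $\mathcal S$, so that each leader $h$ lies on at least $k_h/2$ of them.

*Proof:* By (F1), there is an integer circulation $F$ within the support of $f$, with inflow at least $k_h$ at each leader and cost at most $c(f)$.

Split $F$ along a binary tree of depth $L$. Given $F_w$, apply (F1) to $F_w/2$. This gives an integer circulation $F_{w0}\leq F_w$ whose inflow at each vertex is half that of $F_w$, rounded up or down. Put $F_{w1}=F_w-F_{w0}$. By induction, $F_w$ has inflow at least $k_h2^{-|w|}$ at $h$ whenever $|w|\leq\log k_h$.

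Decompose each leaf circulation into simple cycles, and label these cycles with the string of that leaf. For each leader $h$ and each string of length $\log k_h$, choose a cycle through $h$ whose label begins with that string. Keep only the chosen cycles. One cycle may be chosen for several leaders.

Give every tour of $\mathcal S$ an independent uniform label in $\{0,1\}^L$. For a chosen cycle $C$, let $k(C)$ be the largest $k_h$ among its leaders. By hypothesis, $C$ meets at least $8k(C)$ tours of $\mathcal S$. If one of their labels agrees with the label of $C$ in the first $\log k(C)$ bits, splice $C$ into one such tour. The probability that $C$ remains unplaced is at most

$$\big(1-1/k(C)\big)^{8k(C)}\leq e^{-8}.$$

The $k_h$ cycles chosen for $h$ have distinct prefixes of length $\log k_h$. Those that are placed therefore go to distinct tours. Call $h$ *finished* if at least half of them are placed.

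Let $f'$ be twice the sum of the unplaced cycles. It has inflow at least $k_h$ at every unfinished leader, and its support lies within that of $f$. So the hypotheses hold for $f'$ and the unfinished leaders, and we repeat with fresh labels.

The round costs at most $c(f)$, and $\mathbb E[c(f')]\leq2e^{-8}c(f)$. The total expected cost is thus at most $2c(f)$. By Markov's inequality, a leader remains unfinished after a round with probability at most $2e^{-8}$. Hence the expected number of rounds is $O(\log n)$. ∎

### F. Approximation guarantees

The rounding procedure is as follows.

**procedure** `RoundCover`$(x,r)$

1. Round the demands down to powers of two.
2. Serve the sites with $r_j\geq M$ by Lemma 3.
3. Serve each class with $r_j<6L$ separately by Lemma 4.
4. For the remaining sites, construct $\mathcal Q$, $\mathcal S$ and the runs. At each level $\sigma$:
   - compute the leaders and the repair flow by Lemma 7;
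   - apply Lemma 8 to a fresh copy of $\mathcal S$;
   - splice each $C_h$ into $\lceil k_h/2\rceil$ of the tours through $h$.
5. Return 48 copies of all the tours obtained.

**Theorem 3 (Rounding directed multicovers):** Let $x$ be a fractional cover with descent $\tau$, in a directed metric with at most $n$ sites and arbitrary positive integer demands. In expected polynomial time we can find an integral cover of cost

$$O\big(\min\{1+\log\tau,\ \log\log\log n\}\big)\cdot c(x).$$

*Proof:* We first analyze `RoundCover`. Steps 2 and 3 give their sites at least $r_j/2$ tours, at total cost $O(\log L)\,c(x)$. In step 4, anchors are served by $\mathcal S$.

Consider a straggler $j$. At each level with $m_\sigma(j)\geq3M$, Lemmas 7 and 8 put $j$ on at least $m_\sigma(j)/(12M)$ tours. The other levels contribute at most $3MT\leq Mr_j/2$ to $\sum_\sigma m_\sigma(j)$, because $r_j\geq6L\geq6T$. Different levels use different copies of $\mathcal S$. By Lemma 6, the site therefore lies on at least $r_j/24$ tours. Step 1 loses less than a factor 2, so step 5 meets the original demands.

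By Lemmas 5, 7 and 8, the expected cost of one level is at most

$$16X+2\big(X+2\,\mathbb E[MH]\big)+2\,\mathbb E[MH]\leq24X.$$

There are $T=O(\log L)$ levels, and $X\leq4c(x)$. The expected total cost is therefore $O(\log L)\,c(x)=O(\log\log\log n)\,c(x)$. Repeat the procedure until the cost is at most twice this bound.

For the bound in terms of $\tau$, perform steps 1 and 2. Along a listed tour, a later site has class at most $g=\lceil\log\tau\rceil+1$ below that of an earlier site. Partition the remaining sites by their class modulo $g+1$. Within each part, classes never decrease along a listed tour. Applying Lemma 4 to each part and doubling all tours gives an integral cover of cost $O(g)\,c(x)$. ∎

**Theorem 4 (Bi-criteria approximation for directed RSC):** Consider RSC with revisits on a directed graph, and let $\epsilon\in(0,1]$. In either case of Section III-A, a randomized algorithm returns a team that meets every visit threshold and has size

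$$O\Big(\frac{\nu}{\epsilon}\,\min\{1+\log\kappa,\ \log\log\log V\}\Big)\cdot K^*.$$

- In case (a), where $K^*$ is the optimum with launch risk $\delta$, every robot survives with probability at least $p_s$.
- In case (b), where $K^*$ is the unperturbed optimum and all $d_j\geq\delta$, every robot survives with probability at least $p_se^{-\delta}=\max\{p_s^{1+\epsilon},\,e^{-\epsilon}p_s\}$.

The expected running time is polynomial in the input length and $\ln(1/p_s)$.

*Proof:* Apply Theorem 3 to the fractional cover of Lemma 2, and convert the result to prompt sequences. By Lemmas 1 and 2, their number obeys the stated bound. Send one robot along each sequence, and then along a safest path to $v_t$.

At least $r_j\geq a_j$ routes reach site $j$ with risk at most $d_j+\delta$, so (2) holds. A route whose last listed site is $j$ has risk at most $d_j+\delta+d(j,v_t)$. Some benchmark route contains $j$. Hence $d_j+d(j,v_t)$ is at most $B-\delta$ in case (a) and at most $B$ in case (b). This gives the survival bounds. ∎

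These probabilities refer only to robot failures. They hold for every team that the algorithm outputs.

### G. Complexity

We take the edge risks, $B$, the $b_j$ and $\epsilon$ to be rational inputs. The slack in the choice of $r_j$ allows it to be computed with polynomial precision. Multiplicities of routes are written in binary.

Lemma 4 uses a graph with $O(n\log n)$ vertices. The multiset $\mathcal Q$ has $O(M^2)$ members per listed tour. Each round of Lemma 8 solves $O(M)$ circulation problems and keeps at most $nM$ cycles.

Theorem 2 is used only to solve the linear program. Any other orienteering oracle can replace it, with the guarantee growing linearly in its factor. We have not optimized the constants or implemented the algorithm.

### H. Algorithm variant

*Expected losses.* The authors of [1] ask about minimizing the expected number of lost robots, and note that their method then incurs a factor $1/(1-p_s)$. Against the benchmark of case (a), this factor is not needed. Every benchmark robot is lost with probability at least $1-e^{-\delta}\geq\delta/2$. Each of ours is lost with probability at most $\min\{1,B\}=\delta/\epsilon$. So our team also approximates the least expected loss under launch risk $\delta$, within $2/\epsilon$ times the factor of Theorem 4.

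## V. Conclusion

We have shown that directed RSC with revisits admits bi-criteria guarantees far below the set cover bound. For fixed $\epsilon$ and positive visit thresholds of at least $1/2$, they do not depend on $p_s$. The factor is constant for a common threshold and triply logarithmic otherwise.

Two questions remain. The first is whether Theorem 3 holds with a constant factor for all demands. Our proof loses its triple logarithm in the levels of Section IV-C, and again in the separate treatment of the smallest classes. The second is whether the assumption $d_j\geq\delta$ in case (b) can be removed, so that sites reachable at almost no risk are also covered by a guarantee against the unperturbed optimum.
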